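\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\def\bb{\mathbf{b}}
\def\bd{\mathbf{d}}
\def\bx{\mathbf{x}}
\def\bC{\mathbf{C}}
\def\bJ{\mathbf{J}}
\def\bP{\mathbf{P}}
\def\bT{\mathbf{T}}
\def\bV{\mathbf{V}}
\def\one{\mathbf{1}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\thetahat{\widehat\theta}
\def\thraw{\widehat\theta_{s\text{-raw}}}
\def\Dhat{\widehat{\boldsymbol{\Delta}}_n}
\def\Phat{\widehat{\mathbf{P}}_n}
\def\That{\widehat{\mathbf{T}}_n}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A simpler proof of the limit theorem for synthetic estimation\\ of the complier average causal effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
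We give a simpler proof of the theorem of Agniel, Han and Cefalu on the asymptotic distribution of their synthetic estimator and the second moment of that distribution. The original argument inverts a rank-one update of a matrix, conditions a normal vector, and assembles the second moment from a mean and two variance components. We replace these steps by one scalar equation and one difference of squares, from which the formula can be read off. The proof uses no auxiliary lemma and covers any number of candidate estimators, under the original assumptions.
\end{abstract}

\section{Introduction}

When subjects do not always take the treatment assigned to them, the efficacy of the treatment is often measured by the \textit{complier average causal effect} (CACE) \citep{air}. Instrumental variable estimators of the CACE are valid under fairly weak conditions but can be imprecise. Per-protocol and as-treated estimators are typically more precise but can be biased. \citet{ahc} combined such candidates into a \textit{synthetic compliance estimator} (SCE), with weights chosen to minimize an estimate of the mean squared error (MSE). Their main result, Theorem~1, gives the limit distribution of the SCE and its second moment. Their proof, the only one we know for the full statement, uses the Sherman--Morrison formula, the conditional law of a normal vector, the law of total variance, and a lemma on the variance of a nonlinear term.

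The theorem belongs to the theory of model averaging. A standard device there is to split an estimator into a function of the estimated biases and a normal variable independent of them \citep{md,hc}. The argument closest to ours is that of \citet[proof of Theorem~2.2]{cd}. They treat a single biased candidate, assumed to have the smallest asymptotic variance among all weighted averages of the two estimators. They combine the independence device with a difference of squares, and then manipulate the explicit weight. Both of these ideas are used below, and neither is new here. In related work, \citet{oberst} bound the worst-case MSE with one biased candidate, and \citet{zhj} study sample-split weights as the number of candidates grows.

Our contribution is a more economical route to the general theorem. It rests on two observations. First, the SCE depends on its weights through a single inner product. That inner product solves a scalar linear equation, whatever the number of candidates and their covariances. Second, the two constants in the theorem are ratios of moments to those of one normal variable. They appear directly once the squared error of the unbiased candidate is subtracted, so the nonlinear term never has to be expanded. The original proof was not long, but most of its intermediate quantities turn out to be unnecessary.

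Section~2 fixes notation, and Section~3 defines the estimator. Section~4 states and proves the theorem, compares the proofs, and explains the role of constraints on the weights. Section~5 concludes.

\section{Framework}

Let $\theta$ denote the CACE. Its causal meaning plays no part in the argument, so it may be any real parameter. The candidate estimators are $\thetahat_0$, which is presumed unbiased, and $\thetahat_1,\dots,\thetahat_k$, which need not be. Write
\[
\Dhat=(\thetahat_1-\thetahat_0,\dots,\thetahat_k-\thetahat_0)',
\qquad
\bSigma_n=\var\{(\thetahat_0,\dots,\thetahat_k)'\}
=\begin{pmatrix}V_{0,n}&\bC_n'\\ \bC_n&\bV_n\end{pmatrix}.
\]
Given an estimate $\widehat\bSigma_n$, partitioned in the same way, we estimate $-\cov(\Dhat,\thetahat_0)$ and $\var(\Dhat)$ by
\[
\Phat=\widehat V_{0,n}\one-\widehat\bC_n,
\qquad
\That=\widehat V_{0,n}\one\one'+\widehat\bV_n-\one\widehat\bC_n'-\widehat\bC_n\one'.
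\]

\section{Synthetic estimation}

A combination of the candidates with weights summing to one has the form $\thetahat_0+\bb'\Dhat$. If the raw differences $\Dhat$ are used to estimate the biases, its estimated MSE is
\begin{equation}\label{mse}
\widehat V_{0,n}-2\Phat'\bb+\bb'(\That+\Dhat\Dhat')\bb .
\end{equation}
Minimizing over $\bb$ gives the SCE
\begin{equation}\label{sce}
\thraw=\thetahat_0+\Phat'(\That+\Dhat\Dhat')^{-1}\Dhat .
\end{equation}
We read the inverse as zero if the matrix is singular. Under the assumptions below this event has probability tending to zero, so the convention is immaterial.

Estimator \eqref{sce} is the one analyzed in the proof of Theorem~1 of \citet{ahc}; see their equation~(18). For implementation they also project the weights so that the combination is convex. Projection can change the limit, and we treat it in Section~\ref{constrained}.

\section{Asymptotic behavior}

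\subsection{Limit distribution and second moment}

The following are Assumptions 6--8 of \citet{ahc}. All limits are as $n\to\infty$.

\begin{assumption}\label{a1}
\[
\begin{pmatrix}J_{0,n}\\ \bJ_n\end{pmatrix}
:=\sqrt n\begin{pmatrix}\thetahat_0-\theta\\ \Dhat\end{pmatrix}
\xrightarrow{d}
\begin{pmatrix}J_0\\ \bJ\end{pmatrix}
\sim N\left(\begin{pmatrix}0\\ \bd\end{pmatrix},
\begin{pmatrix}V_0&-\bP'\\ -\bP&\bT\end{pmatrix}\right).
\]
\end{assumption}

\begin{assumption}\label{a2}
$n\bSigma_n\to\begin{pmatrix}V_0&\bC'\\ \bC&\bV\end{pmatrix}$.
\end{assumption}

\begin{assumption}\label{a3}
$\widehat\bSigma_n=\bSigma_n+o_p(n^{-1})$.
\end{assumption}

Here $\bP=V_0\one-\bC$ and $\bT=V_0\one\one'+\bV-\one\bC'-\bC\one'$, so the last two assumptions give $(n\That,n\Phat)\to(\bT,\bP)$ in probability. The bias vector $\bd\in\mathbb R^k$ is arbitrary. As in the original statement, which involves $\bT^{-1}$, the covariance matrix $\bT$ is nonsingular.

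Define
\[
W=\bP'\bT^{-1}\bJ,\qquad
a=\frac{\bJ'\bT^{-1}\bJ}{1+\bJ'\bT^{-1}\bJ},\qquad
K=-aW .
\]
The variable $W$ is normal, with
\begin{equation}\label{W}
E(W)=\bP'\bT^{-1}\bd,\qquad E(W^2)=\bP'\bT^{-1}\bP+(\bP'\bT^{-1}\bd)^2,
\end{equation}
and $K$ is square integrable because $|K|\le|W|$. In this notation, the definitions of the constants $\rho$ and $\lambda$ in \citet[equation~(16)]{ahc} read
\begin{equation}\label{consts}
E(K)=-\rho\,E(W),\qquad E(K^2)=\lambda\,E(W^2).
\end{equation}
If $E(W)=0$, any value may be assigned to $\rho$, since it is multiplied by zero in both the theorem and the proof. If $E(W^2)=0$, the same holds for $\lambda$.

\begin{theorem}[\citealp{ahc}]\label{main}
Under Assumptions \ref{a1}--\ref{a3},
\[
\sqrt n(\thraw-\theta)\xrightarrow{d}G=J_0+\bP'(\bT+\bJ\bJ')^{-1}\bJ,
\]
and
\begin{equation}\label{risk}
E(G^2)=V_0+(\lambda-1)\bP'\bT^{-1}\bP+(\bP'\bT^{-1}\bd)^2(1-2\rho+\lambda).
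\end{equation}
\end{theorem}

The original statement prints $\bJ'\bJ$ in the definition of $G$. This is a misprint for the matrix $\bJ\bJ'$ used in its moment calculation.

\begin{proof}
By \eqref{sce},
\[
\sqrt n(\thraw-\theta)=J_{0,n}+(n\Phat)'(n\That+\bJ_n\bJ_n')^{-1}\bJ_n .
\]
Since $(J_{0,n},\bJ_n,n\That,n\Phat)\xrightarrow{d}(J_0,\bJ,\bT,\bP)$ and $\bT+\bJ\bJ'$ is always positive definite, the continuous mapping theorem gives the limit $G$.

We have $G=J_0+\bJ'\bb$, where $(\bT+\bJ\bJ')\bb=\bP$. Multiplying this equation on the left by $\bJ'\bT^{-1}$ gives
\begin{equation}\label{scalar}
(1+\bJ'\bT^{-1}\bJ)\,\bJ'\bb=W,\qquad\text{that is,}\qquad \bJ'\bb=(1-a)W=W+K .
\end{equation}
Put $U=J_0+W$. Then $G=U+K$ and $J_0=U-W$, so
\begin{equation}\label{squares}
G^2-J_0^2=2U(W+K)+K^2-W^2 .
\end{equation}
The pair $(U,\bJ)$ is jointly normal and $\cov(\bJ,U)=-\bP+\bP=\mathbf 0$. Hence $U$ is independent of $\bJ$, and so of $W+K$. Also $E(U)=E(W)$. Taking expectations in \eqref{squares} and using \eqref{consts},
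\begin{equation}\label{short}
E(G^2)-V_0=2(1-\rho)\{E(W)\}^2+(\lambda-1)E(W^2).
\end{equation}
By \eqref{W}, this is \eqref{risk}.
\end{proof}

The efficiency comparison can be read from \eqref{short}. If $\bP\ne\mathbf 0$, then $|K|<|W|$ almost surely, so $0\le\lambda<1$ and the last term is negative. Thus $E(G^2)<V_0$ whenever $\bP\neq\mathbf 0$ and $\bP'\bT^{-1}\bd=0$, which includes the case $\bd=\mathbf 0$. If $\bP=\mathbf 0$, then $G=J_0$.

\subsection{Comparison with earlier arguments}

The convergence step is routine, and ours is essentially the original one. The simplification is in the second moment, which takes up most of the original proof.

\paragraph{No inversion formula.} The original proof expands the whole matrix $(\bT+\bJ\bJ')^{-1}$ by the Sherman--Morrison formula. Equation \eqref{scalar} is only the familiar first step in deriving that formula, and nothing more is needed.

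\paragraph{No conditional law or variance decomposition.} The original proof writes down the law of $J_0$ given $\bJ$ and computes $E(G)$, $E\{\var(G\mid\bJ)\}$ and $\var\{E(G\mid\bJ)\}$. None of these occurs above. The residual variance $V_0-\bP'\bT^{-1}\bP$, whose counterpart also enters the risk decompositions of \citet{md} and \citet{hc}, is not computed either, because $U^2$ cancels in \eqref{squares}. Normality is used once, to pass from zero covariance to independence.

\paragraph{No lemma.} The original proof takes $\var(K)$ from its Lemma~1 and then cancels two terms in $\rho^2$. Formula \eqref{risk} is affine in $\rho$ and $\lambda$, and \eqref{squares} produces it in that form.

\paragraph{No calculation with the weight.} The setting of \citet{cd} is the case $k=1$, $\bP=\bT$. Their risk calculation carries the explicit rational weight through a chain of identities. Here, after \eqref{scalar}, we use only that $K$ is a square-integrable function of $\bJ$, and a single expectation finishes the general case.

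\subsection{Constrained weights}\label{constrained}

This subsection is not needed for Theorem~\ref{main}. It shows that the same proof handles convex weights, and that the theorem as stated must refer to \eqref{sce}.

Let $\mathcal S=\{\bb:\bb\ge\mathbf 0,\ \one'\bb\le1\}$. Let $\beta(\That,\Phat,\Dhat)$ be either the Euclidean projection of the unconstrained weight onto $\mathcal S$ or the minimizer of \eqref{mse} over $\mathcal S$. When its first argument is positive definite, $\beta$ is the unique minimizer of a jointly continuous criterion over a fixed compact set, and is therefore continuous. Moreover $\beta(n\bT,n\bP,\sqrt n\,\bx)=\beta(\bT,\bP,\bx)$. The first paragraph of the proof therefore gives
\[
\sqrt n\{\thetahat_0+\beta(\That,\Phat,\Dhat)'\Dhat-\theta\}
\xrightarrow{d}G_\beta=J_0+\beta(\bT,\bP,\bJ)'\bJ .
\]
Put $K_\beta=\beta(\bT,\bP,\bJ)'\bJ-W$, which is square integrable because $\mathcal S$ is bounded. Then $G_\beta=U+K_\beta$, and the expectation of \eqref{squares} becomes
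\begin{equation}\label{general}
E(G_\beta^2)-V_0=2E(W)E(W+K_\beta)+E(K_\beta^2)-E(W^2).
\end{equation}
So \eqref{risk} holds for $G_\beta$ provided that $K_\beta$ replaces $K$ in \eqref{consts}.

This replacement is necessary in general. Let $k=1$, let $(\thetahat_0,\thetahat_1)$ be normal with mean $(\theta,\theta)$, and take
\[
\widehat\bSigma_n=\bSigma_n=\frac1n\begin{pmatrix}5&3\\3&2\end{pmatrix}.
\]
The assumptions hold with $d=0$, $P=2$ and $T=1$. For any bounded limiting weight $b=b(J)$, the calculation in \eqref{general} gives the second moment $1+E\{(2-b)^2J^2\}$. The unconstrained weight is $2/(1+J^2)$. The constraint lowers it to $1$ when $|J|<1$ and leaves it unchanged otherwise. Hence $E(G_\beta^2)>E(G^2)$, and the two limits differ.

\section{Conclusion}

The second moment in the theorem of \citet{ahc} follows from the two representations $G=U+K$ and $J_0=U-W$, in which $U$ is independent of $(W,K)$. One scalar equation supplies the first representation, and the second is the definition of $U$. Subtracting their squares gives the formula. Because that last step does not depend on the form of $K$, it also gives the corresponding formula for the convex weights used in practice.

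\begin{thebibliography}{9}

\bibitem[Agniel et~al.(2019)]{ahc}
D.~Agniel, B.~Han, and M.~Cefalu.
Synthetic estimation for the complier average causal effect.
arXiv:1909.05813, 2019.

\bibitem[Angrist et~al.(1996)]{air}
J.~D. Angrist, G.~W. Imbens, and D.~B. Rubin.
Identification of causal effects using instrumental variables.
\textit{Journal of the American Statistical Association}, 91:444--455, 1996.

\bibitem[de~Chaisemartin and D'Haultf{\oe}uille(2020)]{cd}
C.~de~Chaisemartin and X.~D'Haultf{\oe}uille.
Empirical MSE minimization to estimate a scalar parameter.
arXiv:2006.14667, 2020.

\bibitem[Hjort and Claeskens(2003)]{hc}
N.~L. Hjort and G.~Claeskens.
Frequentist model average estimators.
\textit{Journal of the American Statistical Association}, 98:879--899, 2003.

\bibitem[Magnus and Durbin(1999)]{md}
J.~R. Magnus and J.~Durbin.
Estimation of regression coefficients of interest when other regression coefficients are of no interest.
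\textit{Econometrica}, 67:639--643, 1999.

\bibitem[Oberst et~al.(2022)]{oberst}
M.~Oberst, A.~D'Amour, M.~Chen, Y.~Wang, D.~Sontag, and S.~Yadlowsky.
Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference.
arXiv:2205.10467, 2022.

\bibitem[Zhang et~al.(2026)]{zhj}
Q.~Zhang, D.~W. Ham, and S.~Jasin.
Combining past experimental data for efficient estimation: a shrinkage approach.
arXiv:2611.27655, 2026.

\end{thebibliography}

\end{document}
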